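# Phase limitations as an exact absolute stability criterion for lightly damped discrete-time plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Lur'e systems whose plant is the sum of an arbitrary stable, strictly proper rational part and one resonant pair of poles. For almost every resonant frequency, and for sufficiently small damping and slope, absolute stability is shown to be equivalent to the Kalman condition together with the single-frequency phase limitation of the Zames–Falb multipliers. General and odd nonlinearities are both covered. For a neutral resonance with small damping $\delta$, this gives the exact stability margin, which is $\delta^{2/3+o(1)}$. For general nonlinearities and almost every frequency, that margin exceeds the Zames–Falb margin by a fixed factor along a sequence of dampings. It also follows that no finite algebraic test decides absolute stability of second-order discrete-time plants.

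## I. Introduction

The standard way to certify a loop formed by a stable plant $G$ and a nonlinearity with slope in $[0,k]$ is to find a Zames–Falb multiplier $M$ with $\mathrm{Re}\{M(1+kG)\}>0$ [1], [2]. In discrete time, stability for all linear gains is not enough, even for second-order plants [3].

Wang, Carrasco and Heath [4], building on Megretski [5], bounded the phase of the multipliers over frequency intervals. Their bounds are active on counterexamples to the Kalman conjecture. This led them to conjecture that a loop without a multiplier is never absolutely stable, so that $k_{ZF}=k_S$ in the notation of Table I.

**Table I. Slopes used in the text.**

| Symbol | Supremum of the slopes for which |
|---|---|
| $k_{ZF}$ | a Zames–Falb multiplier exists |
| $k_S$ | the loop is absolutely stable |
| $k_F$ | the single-frequency phase condition (2) holds |
| $k_N$ | all linear gains in $[0,k]$ give a stable loop |

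Zhang, Carrasco and Heath [6] then found the sharp limitation at each rational frequency. Seiler and Carrasco [7] showed that violating it produces a periodic solution. Hence
$$k_{ZF}\le k_S\le\min\{k_N,k_F\}.$$
Kharitenko and Scherer [8] proved that the multiplier test is exact for a lifted, vector-valued problem. For the scalar problem, Kharitenko [9] disproved the conjecture. In his second-order example $k_{ZF}\approx1.84$, a copositive test numerically certifies $2.1466$, and the single-frequency bound is $2.1471$.

These numbers suggest that the phase limitation may be exact even where the multipliers that motivated it are not. The contribution of this paper is to prove this for plants of any order with one lightly damped mode, at almost every frequency and for small slopes (Theorems III.1 and III.2). We know of no earlier exact formula for $k_S$ in a family where $k_{ZF}<k_S<k_N$. Thresholds attached to rational frequencies also arise in the study of the heavy-ball method [10], [11].

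The proof follows each trajectory over successive time intervals, on each of which it is close to a periodic sinusoid. Choosing the period by Dirichlet's theorem is an idea from Lochak's work in Hamiltonian perturbation theory [12]. Averaging alone would give the margin only asymptotically. Exactness comes from a further step: a trajectory that loses almost no energy has its samples ordered exactly as those of the sinusoid. The phase condition then supplies a linear function of the state that strictly decreases.

## II. Notation and preliminary results

### A. Lur'e problem and Zames–Falb multipliers

Let $G$ be real rational, stable and strictly proper. The loop is
$$v=f+Gw,\qquad w=g-k\psi(v),\tag{1}$$
where $\psi:\mathbb R\to\mathbb R$ satisfies $\psi(0)=0$ and has all difference quotients in $[0,1]$. The *general class* consists of all such $\psi$, and the *odd class* of the odd ones. The loop is *absolutely stable* if $f,g\in\ell_2$ implies $v,w\in\ell_2$ for every $\psi$ in the class. We write $P=1+kG$.

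A Zames–Falb multiplier is a function $M(z)=1-\sum_{n\ne0}m_nz^{-n}$ with $m_n\ge0$ and $\sum m_n<1$. If $\mathrm{Re}\{MP\}>0$ on the unit circle, the loop is absolutely stable in both classes [2].

### B. Single-frequency phase limitation

Put $\Theta=2\pi$ for the general class and $\Theta=\pi$ for the odd class. The condition obtained from the limitation of [6] is
$$|\angle P(\zeta)|<\pi-\frac{\theta}{2},\qquad \theta=\frac{\Theta}{q},\quad\zeta=e^{jp\theta},\tag{2}$$
for all coprime integers $p$ and $q\ge2$. It includes the requirement $P(\zeta)\neq0$. Elementary geometry gives
$$\frac1{k_F}=\sup_{p,q}\Big\{-\mathrm{Re}\,G(\zeta)-|\mathrm{Im}\,G(\zeta)|\cot\frac{\theta}{2}\Big\},\tag{3}$$
with $k_F=\infty$ if the supremum is not positive.

**Theorem II.1 (Seiler and Carrasco [7]).** *Absolute stability implies $k<k_N$ and (2).*

A short proof is recalled in the Appendix.

### C. Further mathematical notation

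A frequency $\omega$ is of *Roth type* if for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$|\omega-\pi p/q|\ge c_\varepsilon q^{-2-\varepsilon}\quad\text{for all integers }p\text{ and }q\ge1.\tag{4}$$
Almost every $\omega$ has this property. We use two classical estimates for a function $F$ of bounded variation on a circle, with mean $\bar F$.

- If $\omega$ is of Roth type, then [13, Ch. 2]
$$\Big|\sum_{t=0}^{T-1}F(\alpha+t\omega)-T\bar F\Big|\le C_\varepsilon T^{\varepsilon}\,\mathrm{Var}\,F.\tag{5}$$
- If a rotation number is within $m^{-2}$ of a reduced fraction with denominator $m$, then the sum of $F$ over $m$ consecutive iterates is $m\bar F+O(\mathrm{Var}\,F)$. This is the Denjoy–Koksma inequality [14].

## III. Phase limitations and absolute stability

### A. An exact criterion

Fix a stable, strictly proper, real rational $G_0$ and a frequency $\omega\in(0,\pi)$ of Roth type. Consider
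$$G(z)=G_0(z)+\frac{c\lambda}{z-\lambda}+\frac{\bar c\bar\lambda}{z-\bar\lambda},\qquad\lambda=e^{-\delta+j\omega},\quad\delta>0,\quad|c|=1.\tag{6}$$
The normalisation of $c$ only fixes the scale of $k$. A small feedback gain moves the pole $\lambda$ inwards if $\mathrm{Re}\,c>0$ and outwards if $\mathrm{Re}\,c<0$. We call the resonance *neutral* if $\mathrm{Re}\,c=0$.

**Theorem III.1 (Exact criterion).** *There is $\varepsilon_0>0$ such that, for $0<\delta<\varepsilon_0$ and $0<k<\varepsilon_0$, and in either class of nonlinearities, the loop with plant (6) is absolutely stable if and only if $k<k_N$ and (2) holds. For $\mathrm{Re}\,c\ge0$, the number $\varepsilon_0$ depends only on $G_0$ and $\omega$. For $\mathrm{Re}\,c<0$ it may also depend on $c$.*

**Theorem III.2 (Exact margin).** *The following hold for the plant (6) in either class.*

*(i) Let $\mathrm{Re}\,c\ge0$ and put $h=\mathrm{Re}\,c+\delta^{1/3}$. There is $h_0=h_0(G_0,\omega)>0$ such that, for $h<h_0$ and every $k>0$, absolute stability is equivalent to (2). Thus $k_S=k_F$. As $h\to0$,*
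$$k_S=h^{2+o(1)},\qquad k_S/k_N\to0.$$

*(ii) For fixed $c$ with $\mathrm{Re}\,c<0$ and all sufficiently small $\delta$, $k_S=k_N$.*

*Proof.* See Appendix. ∎

The equality $k_S=k_F$ has no error term. For a neutral resonance it gives $k_S=\delta^{2/3+o(1)}$, whereas the circle criterion certifies only slopes of order $\delta$.

### B. Comparison with Zames–Falb multipliers

Theorem III.2(i) cannot be obtained from a multiplier search.

**Proposition III.3.** *Let $c=-j$ and consider the general class. For almost every $\omega$,*
$$\limsup_{\delta\to0}\,k_S/k_{ZF}>1.$$

*Proof.* See Appendix. The obstruction is a weighted form of the integral bound in [4]. ∎

### C. Second-order plants

With $G_0=0$, $c=-j$ and $r=e^{-\delta}$, the plant is
$$G(z)=\frac{2r\sin\omega\; z}{z^2-2r\cos\omega\,z+r^2}.\tag{7}$$
Up to a gain, this is the complex-pole version of the discrete-time example in [4]. It is also the linear part of the heavy-ball method in one variable, with momentum $r^2$.

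**Corollary III.4.** *In either class, the set of coefficients and slopes for which a second-order discrete-time loop is absolutely stable is not semialgebraic. In particular, no matrix inequality of fixed size with polynomial entries characterises it.*

*Proof.* See Appendix. ∎

Kozyakin [15] proved a result of this kind for linear systems under arbitrary switching.

## IV. Trajectories near a resonance

This section gives the steps towards Theorem III.2(i). Let $\mathrm{Re}\,c\ge0$ and let $h$ be small. After exchanging $(\lambda,c)$ with $(\bar\lambda,\bar c)$ if necessary, so that $\omega$ may be negative, we have
$$c=-je^{j\chi},\qquad \mathrm{Re}\,c\le\chi\le2h.$$

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if for each $\varepsilon>0$ we have $|X|\le h^{-\varepsilon}Y$ once $h$ is small enough in terms of $\varepsilon$, $G_0$ and $\omega$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. All estimates are uniform in $\psi$ and in the trajectory. The lemmas are proved in the Appendix.

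**Lemma IV.1.** $k_F\asymp h^2$.

Assume (2) from now on. Stability for one slope implies stability for smaller slopes, so we may take $k_F/2\le k\le k_F$. Then $k\asymp h^2$.

### A. Sampled sinusoids

**Lemma IV.2.** *Let $n\ge3$, $\theta=2\pi/n$ and $\beta_l=\beta_0+l\theta$ for $l\in\mathbb Z/n\mathbb Z$. Write*
$$\psi(\cos\beta_l)=\bar y+N'\cos\beta_l+I\sin\beta_l+\rho_l,$$
*with $\rho$ orthogonal to $1$, $\cos\beta_l$ and $\sin\beta_l$. Then*
$$|I|\sin\theta+\frac1n\sum_l(\rho_{l+1}-\rho_l)^2\le(1-\cos\theta)N'(1-N').\tag{8}$$
*Moreover, the distance from $\beta_0$ to $\frac\theta2\mathbb Z$ is at least $|I|/4$.*

### B. State equations

Put $y=\psi(v)$ and $u=v-y$. Both are nondecreasing functions of $v$. If $(A_0,B_0,C_0)$ is a stable realisation of $G_0$, the unforced loop is
$$Z_{t+1}=\lambda(Z_t+2jke^{j\chi}y_t),\qquad \xi_{t+1}=A_0\xi_t-kB_0y_t,\qquad v_t=\mathrm{Re}\,Z_t+e_t,\tag{9}$$
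where $e_t=C_0\xi_t$. Write $Z_t=R_te^{j\varphi_t}$.

**Lemma IV.3.** *For a suitable constant $K$, the cone $|\xi|\le Kk|Z|$ is invariant, and trajectories decay exponentially while outside it. After $O(\log(1/k))$ steps in the cone,*
$$e_t=kE(Z_t)+O(k^2R_t),\qquad E(Z)=-\sum_{n\ge1}C_0A_0^{n-1}B_0\,\psi\big(\mathrm{Re}(Ze^{-jn\omega})\big).\tag{10}$$

### C. Epochs

We divide the rest of a nonzero trajectory into consecutive *epochs*. At the start of each, reset the time to $0$ and rescale the state to make $R_0=1$. The rescaled nonlinearity stays in the same class. Define
$$N=\frac2\pi\int_{-1}^1\psi'(s)\sqrt{1-s^2}\,ds\in[0,1],\qquad d=\delta+k\chi N,\qquad\tau=h^{1/20},\qquad\sigma=\tau^{1/12}.$$
Here $N$ is the describing function and $d$ is the effective damping.

If $d\le\tau h^3$, the epoch is *weak*, and its length is $T=\lfloor1/(h\sigma)\rfloor$.

Otherwise, Dirichlet's theorem gives coprime $p,q$ with
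$$1\le q\le h^{-5/4},\qquad|q(\omega+kN)-\Theta p|\le\Theta h^{5/4}.\tag{11}$$
The length is then $T=Lq$, where $L=2\lceil h^{-1/8}\rceil$. Let $\theta=\Theta/q$, and let $N'$, $I$ and $\rho$ be given by Lemma IV.2 with $\beta_0=\varphi_0$. The epoch is *damped* if $kI\le(1-\tau)d$, and *locked* otherwise.

**Lemma IV.4.** *For small $h$:*

*(i) A weak epoch multiplies $R$ by at most $e^{-\delta T}$.*

*(ii) A damped epoch multiplies $R$ by at most $\exp(-h^{2-1/50})$.*

*(iii) Any $n$ consecutive locked epochs multiply $R$ by at most $(1+\tilde O(h^2))(1-\eta)^n$, where $\eta>0$ depends only on $G$ and $k$. A locked epoch is never followed by a weak one.*

The error in (iii) is incurred only once per run, however long the run is. This is what makes the criterion exact.

## V. Conclusions

For one lightly damped mode at a frequency of Roth type, and for small slopes, the Kalman conjecture becomes true once the single-frequency phase limitation is added to its hypothesis. The link between phase and instability proposed in [4] is therefore exact for these plants, although the multiplier test is not.

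We have not computed $\varepsilon_0$ or $h_0$. The results do not cover frequencies outside Roth type, several lightly damped modes, or the margin when $\mathrm{Re}\,c$ is positive and not small. It remains open whether $k_S=\min\{k_N,k_F\}$ for every second-order plant.

## Appendix

### A. Proof of Theorem II.1

Linear gains belong to both classes, so $k<k_N$ is necessary. Suppose that $k<k_N$ and (2) fails at $\zeta$. Choose $Y\ne0$ so that $Y$ and $U=-P(\zeta)Y$ both have argument in $[0,\theta/2]$.

The numbers $\cos(\beta+l\theta)$ have the same order for all $\beta\in(0,\theta/2)$. Hence the pairs $(u_t,y_t)=(\mathrm{Re}\,U\zeta^t,\mathrm{Re}\,Y\zeta^t)$ are similarly ordered, together with their negatives in the odd case. Interpolation gives $\psi$ with slopes in $[0,1]$, odd in the odd case, such that $y_t=\psi(u_t+y_t)$. This is a nonconstant periodic solution.

If $\psi(0)\ne0$, move the origin to a solution of $\bar v+kG(1)\psi(\bar v)=0$, which exists because $P(1)>0$. The initial state can be reproduced by an input $f\in\ell_2$, so the loop is not stable. ∎

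### B. Proof of Lemma IV.1

On the closed upper or lower half of the unit circle that contains $e^{j\omega}$,
$$G(e^{j(\omega+\nu)})=-\frac{e^{j\chi}}{\nu-j\delta}+O(1).\tag{12}$$

Fix a small $\varepsilon>0$ and let $Q=h^{-1+\varepsilon}$. By (5) there are integers $q\in[Q,2Q]$ and $p$ with $\Theta p-q\omega\in[Q^{-1+\varepsilon},2Q^{-1+\varepsilon}]$. At $\nu=\Theta p/q-\omega$ we have
$$\angle(-G)=O(\chi+\delta/\nu+\nu)=o(1/Q).$$
The corresponding term of (3) is therefore at least $1/(2\nu)$, and reducing $p/q$ only increases it. Hence $k_F\le2\nu\le h^{2-4\varepsilon}$.

Conversely, suppose (2) fails for some $k\le h^{2+\varepsilon}$. Then $|G(\zeta)|\ge1/k$ and $|\angle(-G(\zeta))|\le\theta/2$. After conjugating $\zeta$ if necessary, (12) gives $|\nu-j\delta|\le2k$. By (4), $\theta=o(h)$. But
$$\angle(-G(\zeta))=\chi+\angle(\nu+j\delta)+O(k)\pmod{2\pi},$$
and $\delta/(2k)\le\angle(\nu+j\delta)<\pi$. The right side lies in $[h/3,\pi+3h]$, a contradiction. ∎

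### C. Proof of Lemma IV.2

The sequences $y_l=\psi(\cos\beta_l)$ and $u_l=\cos\beta_l-y_l$ are similarly ordered. The rearrangement inequality and orthogonality give
$$0\le\frac2n\sum_ly_l(u_l-u_{l\pm1})=(1-\cos\theta)(N'-N'^2-I^2)\pm I\sin\theta-\frac1n\sum_l(\rho_{l+1}-\rho_l)^2.$$
This proves (8). As a function of $\beta_0$, $I=\frac2n\sum\psi(\cos\beta_l)\sin\beta_l$ is $4$-Lipschitz. It vanishes on $\frac\theta2\mathbb Z$ by symmetry. ∎

### D. Proof of Lemma IV.3

Choose a norm with $\|A_0\|\le a<1$, and take $K\ge4|B_0|/(1-a)$. Recall that $|y|\le|v|$.

In the cone, $R_{t+1}=(1+O(k))R_t$ and $|\xi_{t+1}|\le(aK+|B_0|+O(k))kR_t$. This gives invariance. Outside the cone, $R_t<|\xi_t|/(Kk)$ and $|\xi_{t+1}|\le(a+(1-a)/4+O(k))|\xi_t|$. This gives decay.

Finally, unfold the recursion for $\xi_t$ over $n_0=O(\log(1/k))$ steps, with $a^{n_0}\le k$. For $n\le n_0$,
$$y_{t-n}=\psi(\mathrm{Re}(Z_te^{-jn\omega}))+O(nkR_t).$$
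Since $\sum na^n<\infty$, this gives (10). ∎

Note that $E$ has Lipschitz constant $O(1)$ and is odd when $\psi$ is odd.

### E. Proof of Lemma IV.4(i)

We first record two estimates used for all epochs. By (9),
$$\log Z_{t+1}-\log Z_t=-\delta+j\omega+jke^{j\chi}\,\frac{2y_t}{Z_t}+O(k^2).\tag{13}$$
The function $F(\alpha)=2\psi(\cos\alpha)e^{-j\alpha}$ has mean $N$ and variation $O(1)$. For small $\epsilon$,
$$Z_t=e^{j\alpha}(1+O(\epsilon))\quad\Longrightarrow\quad 2y_t/Z_t=F(\alpha)+O(\epsilon+k).\tag{14}$$

In a weak epoch $\delta\le\tau h^3$, so $\chi\ge h/2$ and $N\lesssim\tau$. The Cauchy–Schwarz inequality gives $\int_{-1}^1\psi'=O(\sqrt N)\lesssim\sigma^6$. Hence $\mathrm{Var}\,F\lesssim\sigma^6$.

Put $\alpha_t=\varphi_0+t\omega$ and let $t\le T$. By (13), $\log Z_t-j\alpha_t\lesssim h/\sigma$, and so $y_t\lesssim\sigma^6$. Using this in (13) gives
$$\log Z_t-j\alpha_t\lesssim h\sigma^5.$$
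Summing (13) once more, now with (14) and (5), gives $\log R_t\lesssim h^2\sigma^4$. By (10), $e_t\lesssim h^2\sigma^6$. Therefore
$$v_t=\cos\varphi_t+\tilde O(h^2\sigma^4),\qquad\varphi_t=\alpha_t+\tilde O(h\sigma^5).\tag{15}$$

Taking squared moduli in (9) gives the identity
$$e^{2\delta T}R_T^2=1+4k\sum_{t<T}y_tb_t,$$
where
$$b_t=e^{2\delta t}\big(R_t\sin(\varphi_t-\chi)+ky_t\big)=\sin(\alpha_t-\chi)+O(h\sigma).$$

Fix $s>0$ and let $S=\{t<T:v_t>s\}$ and $\beta=\arccos\min\{s,1\}$. Take angles in $(-\pi,\pi]$. Since $\arccos$ is $\frac12$-Hölder, (15) implies
$$\{t<T:|\alpha_t|<\beta-h\sigma\}\subset S\subset\{t<T:|\alpha_t|<\beta+h\sigma\}.$$

We claim that $\sum_Sb_t\le0$. If $\beta\le\chi/2$, every term is negative. Suppose $\beta>\chi/2$. By (5), only $\tilde O(1)$ times have $|\alpha_t|$ within $h\sigma$ of $\beta$, and each contributes $O(\beta)$. The errors $O(h\sigma)$ in $b_t$ total $\tilde O(\beta)$. Applying (5) to $\sin(\alpha-\chi)\mathbf 1_{|\alpha|<\beta}$ now gives
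$$\sum_Sb_t=-\frac T\pi\sin\beta\sin\chi+\tilde O(\beta)<0,$$
because $T\chi\asymp1/\sigma$.

Replacing $\alpha$ by $\alpha-\pi$ shows that the sum over $\{v_t<-s\}$ is nonnegative. Since
$$y_t=\int_0^\infty\big(\psi'(s)\mathbf 1_{v_t>s}-\psi'(-s)\mathbf 1_{v_t<-s}\big)\,ds,$$
we obtain $\sum y_tb_t\le0$. ∎

### F. Proof of Lemma IV.4(ii)

Consider any epoch that is not weak. Put $\zeta=e^{jp\theta}$, $\nu=p\theta-\omega$, and now $\alpha_t=\varphi_0+tp\theta$. From (4) and (11),
$$\theta\lesssim h,\qquad\nu=kN+\tilde O(h^{9/4}),\qquad N'=N+\tilde O(h),\tag{16}$$
the last because $N'$ is a Riemann sum for $N$.

Let $t\le T\lesssim h^{-11/8}$. By (13), $\log Z_t-j(\varphi_0+t\omega)=O(kT)$. Substituting this in (14) and summing with (5) gives
$$\log Z_t=j(\varphi_0+t\omega+tkN)+\tilde O(h^3T+k+k^2T^2).$$
The error is $\tilde O(h^{5/4})$. With (11), it follows that
$$Z_t=e^{j\alpha_t}\big(1+\tilde O(h^{9/8})\big).\tag{17}$$
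The real part of (13) then becomes
$$\log\frac{R_{t+1}}{R_t}=-\delta+2k\psi(\cos\alpha_t)\sin(\alpha_t-\chi)+\tilde O(h^{25/8}).\tag{18}$$

Split the epoch into $L$ *blocks* of $q$ steps. In each block, $\alpha_t$ takes every value of $\varphi_0+\theta\mathbb Z$ once modulo $\Theta$. The main term of (18) is $\Theta$-periodic in $\alpha_t$ in both classes. Hence
$$\frac{\log R_T}{T}=-\delta+k(I\cos\chi-N'\sin\chi)+\tilde O(h^{25/8})=kI-d+\tilde O(h^{25/8}).\tag{19}$$

In a damped epoch, $kI-d\le-\tau^2h^3=-h^{31/10}$, which dominates the error. Since $1/T\lesssim h^{9/8}$, we get $\log R_T\le-h^{2-1/40+o(1)}$. ∎

### G. Proof of Lemma IV.4(iii)

Consider a locked epoch. Estimates (16)–(19) still apply.

*Step 1: inequality (8) is almost an equality.* We have $h^3(N+\tau)\lesssim d$, and by (8),
$$(1-\tau)d<kI\le k\tan(\theta/2)N'(1-N').\tag{20}$$
Since $N'\le N+\tau$, this forces $\theta\asymp h$ and $1-N'\asymp1$. Then $h^2\lesssim|\nu|$ by (4), and so $N\asymp1$ by (16). Consequently
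$$I\asymp h,\qquad d\asymp h^3,\qquad\nu\asymp k-\nu\asymp h^2.$$

By (12),
$$P(\zeta)=-\frac{k-\nu}{\nu}-j\frac{k(\delta+\nu\chi)}{\nu^2}+\tilde O(h^2).$$
Thus $\angle P(\zeta)=-\pi+\gamma$, where
$$\tan\gamma=\frac{d}{kN'(1-N')}\big(1+\tilde O(h^{1/4})\big)\asymp h.$$
Condition (2) says that $\gamma>\theta/2$. So the right side of (20) is at most $d(1+\tilde O(h^{1/4}))$. Returning to (8),
$$kI-d\lesssim\tau h^3,\qquad\frac1n\sum_l(\rho_{l+1}-\rho_l)^2\lesssim\tau h^2.$$
By Cauchy–Schwarz, $\rho$ has total variation $\tilde O(\sqrt\tau)$. It has mean zero, so its supremum obeys the same bound. Lemma IV.2 also gives
$$\mathrm{dist}(\varphi_0,\tfrac\theta2\mathbb Z)\asymp h.\tag{21}$$

*Step 2: neighbouring samples have nearly equal amplitudes.* Let $s<t$ lie in one block, and suppose $m=t-s$ satisfies $mp\equiv\pm1\pmod q$. Sum (18) from $s$ to $t-1$, using the decomposition in Lemma IV.2.

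The part without $\rho$ is a $\Theta$-periodic trigonometric polynomial of degree two with bounded coefficients; in the odd case $\bar y=0$. Its nonconstant terms sum to $O(\theta)$. Indeed $mp\theta\equiv\pm\theta\pmod\Theta$, while $\zeta$ and $\zeta^2$ stay away from $1$.

The function $\rho\sin(\alpha-\chi)$ is $\Theta$-periodic, has mean zero on the grid, and has variation $\tilde O(\sqrt\tau)$. Extend it as a step function. The fraction $p/q$ is at distance $1/(mq)<m^{-2}$ from a reduced fraction with denominator $m$. By the Denjoy–Koksma inequality, this part sums to $\tilde O(\sqrt\tau)$. Hence
$$\log(R_t/R_s)=m(kI-d)+\tilde O(k\sqrt\tau+mh^{25/8})\lesssim\sqrt\tau\,h^2.\tag{22}$$

*Step 3: the order of the samples.* Fix a block, and regard $\varphi_0+\theta\mathbb Z$, modulo $2\pi$, as the vertices of a regular polygon. Attach $(Z_t,e_t,v_t)$ to the vertex $\alpha_t$. In the odd case also attach its negative to $\alpha_t+\pi$. Each vertex then carries one sample.

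Take distinct vertices $\alpha,\alpha'$ at angular distance $\ell\ge\theta$. Applying (22) to each edge of the arc between them gives $R-R'\lesssim\sqrt\tau\,h\ell$. By (10) and (17), $e-e'\lesssim h^2\ell$. On the other hand,
$$\cos\varphi-\cos\varphi'=2\sin\frac{\varphi+\varphi'}2\,\sin\frac{\varphi'-\varphi}2.$$
Here $\alpha+\alpha'\equiv2\varphi_0\pmod\theta$. By (17) and (21), this expression has the sign of $\cos\alpha-\cos\alpha'$ and modulus at least $h^{1+o(1)}\ell$. It dominates both perturbations. So the samples $v$ are ordered exactly as the numbers $\cos\alpha$.

*Step 4: a decreasing linear function.* Let $\mathcal C$ be the closed sector that contains $e^{j\varphi_0}$ and is bounded by rays at consecutive multiples of $\theta/2$.

By Step 3, each nonempty proper superlevel set of $v$ consists of the vertices in an arc $|\alpha|<\beta$. The midpoint $\mu$ of its extreme vertices satisfies $|\mu|<\theta/2$ and $\mu\in\varphi_0+\frac\theta2\mathbb Z$. The sum of $e^{j(\varphi_0-\alpha)}$ over the set is a positive multiple of $e^{j(\varphi_0-\mu)}$, so it lies in $\mathcal C$.

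Up to constants, $y$ and $u$ are nonnegative combinations of the indicators of these sets. Summing over the block therefore gives
$$Y=\sum y_t\zeta^{-t}\in\mathcal C,\qquad U=\sum u_t\zeta^{-t}\in\mathcal C.$$
In the odd case these are half the sums over the polygon. By (17), $|U+Y|\ge q/4$.

Write (9) as a real system $x_{t+1}=Ax_t-kBy_t$, $v_t=Cx_t$, and define
$$\Lambda(x)=2(\zeta-\lambda)\,C(\zeta-A)^{-1}x.$$
On the cone of Lemma IV.3, $\Lambda(x)=Z(1+\tilde O(h^2))$. Multiply the state equation by $\zeta^{-t}$ and sum over the block starting at $s$. This gives the exact identity
$$\zeta^{-s-q}\Lambda(x_{s+q})-\zeta^{-s}\Lambda(x_s)=-2(1-\lambda/\zeta)\big(U+P(\zeta)Y\big).\tag{23}$$

By (2), the set $(1-\lambda/\zeta)(\mathcal C\cup P(\zeta)\mathcal C)$ lies in a sector of opening $\pi-\gamma+\theta/2<\pi$. Let $b$ be the unit vector on its bisector, and put
$$V(x)=\mathrm{Re}(\bar b\,\Lambda(x)).$$
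Since $L$ is even, $\zeta^T=1$. Summing (23) over the blocks gives
$$V(x_T)\le V(x_0)-2\eta R_0\tag{24}$$
for some $\eta>0$ depending only on $G$, $k$ and $\zeta$. Only finitely many $\zeta$ can occur, so $\eta$ may be chosen independently of $\zeta$.

Moreover $\angle(1-\lambda/\zeta)=\pi/2+\tilde O(h)$ and $\angle P(\zeta)=-\pi+\tilde O(h)$, so $\angle b=\varphi_0+\tilde O(h)$. At both ends of the epoch, therefore,
$$V(x)=R\,(1+\tilde O(h^2)).\tag{25}$$

*Step 5: consecutive epochs.* The describing function is Lipschitz in the logarithm of the amplitude. By (17), $N$ changes by $\tilde O(h^{9/8})$ from this epoch to the next. Since $d\asymp h^3$, the next epoch is not weak.

Suppose it is locked. By (16), the two rational frequencies differ by $\tilde O(h^{9/4})$. Both denominators are $\tilde O(1/h)$, so the frequencies are equal. By (17) and (21), the sector $\mathcal C$ is also the same.

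Thus one function $V$ serves for an entire run of locked epochs. By (24) and (25), each epoch multiplies $V$ by at most $1-\eta$. Converting between $V$ and $R$ at the two ends of the run proves the claim. ∎

### H. Proofs of Theorems III.2 and III.1

*Theorem III.2(i).* Necessity is Theorem II.1. For sufficiency, note that every completed run of locked epochs is followed by a damped epoch. Its loss exceeds twice the error $\tilde O(h^2)$ of the run. For fixed $G$ and $k$, the lengths of the epochs are bounded. Lemmas IV.3 and IV.4 therefore give global exponential stability of the unforced loop.

Choose $T_0$ so that the unforced state halves in $T_0$ steps. The dynamics are globally Lipschitz, so with inputs
$$|x_{t+T_0}|\le\tfrac12|x_t|+\mathrm{const}\sum_{s=t}^{t+T_0-1}(|f_s|+|g_s|).$$
This implies $\ell_2$-stability.

The size of $k_S$ is given by Lemma IV.1. For small $k$, the closed-loop pole near $\lambda$ is
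$$\mu=\lambda(1-kc+O(k^2)),\tag{26}$$
and all poles other than $\mu,\bar\mu$ stay uniformly inside the unit circle. Hence $k_N$ is at least a constant multiple of $\mathrm{Re}\,c+\delta^{1/2}$, and $k_S/k_N\to0$.

*An auxiliary fact.* Let $\mathrm{Re}\,c_*>0$. Consider stable plants of the form (6) with $(\lambda,c)$ near $(e^{j\omega},c_*)$ and $\|G_0\|_\infty$ bounded. We claim that they have a multiplier for all $k$ below a common positive bound.

Since $\omega/\pi$ is irrational, the phases at $e^{j\omega}$ of the multipliers $1-az^{-n}$, $0\le a<1$, are dense in $(-\pi/2,\pi/2)$. Choose two of them for which $\angle(M(e^{j\omega})c_*)$ is small and has opposite signs. For nearby $(\lambda,c)$, some convex combination $M$ of the two has $M(\lambda)c=\kappa>0$. On the unit circle,
$$MG=\kappa\Big(\frac{\lambda}{z-\lambda}+\frac{\bar\lambda}{z-\bar\lambda}\Big)+O(1).$$
Each fraction has real part at least $-1/2$, and $\mathrm{Re}\,M$ has a uniform positive lower bound. The claim follows.

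*Theorem III.2(ii).* By (26), $k_N=O(\delta)$. For $k<k_N$, write $1/P=1+k\tilde G$, where $\tilde G=-G/P$ is stable. It has the form (6) with pole $\mu$, coefficient near $-c$, and a uniformly bounded remainder. The auxiliary fact gives $M$ with $\mathrm{Re}\{M/P\}>0$. Then $M(1/z)$ is a multiplier for $P$.

*Theorem III.1.* Necessity is Theorem II.1. For $\mathrm{Re}\,c<0$, use Theorem III.2(ii). For $0\le\mathrm{Re}\,c<h_0/2$ and $\delta^{1/3}<h_0/2$, use Theorem III.2(i). For $\mathrm{Re}\,c\ge h_0/2$, use the auxiliary fact and compactness. ∎

### I. Proof of Proposition III.3

Put $\vartheta=\omega/2\pi$. For almost every $\vartheta$, the lattices $\{(q/s,\,s(p-q\vartheta)):p,q\in\mathbb Z\}$ accumulate at every unimodular lattice as $s\to\infty$. This follows from ergodicity of the geodesic flow on the modular surface [16, Ch. 9].

Take a sequence converging to the lattice with basis $(1,\frac15),(1,\frac65)$. Let $(p_1,q_1)$ and $(p_2,q_2)$ give the vectors converging to this basis. Set
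$$k=\frac75\cdot\frac{2\pi}{s^2},\qquad\delta=\frac{5\pi^2}{14s^3},\qquad\nu=\frac{2\pi x}{s^2}.$$

*The loop is absolutely stable for large $s$.* Suppose (2) fails along a subsequence. As in the proof of Lemma IV.1, $|\nu|\le2k$ and $\pi/q\ge\delta/(2k)-O(k)$. So we may assume that $x$ converges and $q/s\to m$.

In the limit $(m,mx)$ is a nonzero lattice vector. Thus $m$ is a positive integer, and $x\in\frac15+\mathbb Z$ if $m=1$. By (3) and (12),
$$(\nu^2+\delta^2)/k\le\nu-\delta\cot(\pi/q)+O(s^{-3}).$$
The limit of this inequality is $20x^2-28x+5m\le0$. This has no real solution for $m\ge2$, and no solution in $\frac15+\mathbb Z$ for $m=1$. So (2) holds, and Theorem III.2 applies.

*There is no multiplier.* On $J=[2\pi p_1/q_1,\,2\pi p_2/q_2]$, (12) gives
$$\frac{P}{|\mathrm{Re}\,P|}=-1-j\frac\pi s\big(\Gamma(x)+o(1)\big),\qquad\Gamma(x)=\frac1{4x(7/5-x)}.$$
The mean of $\Gamma$ on $[\frac15,\frac65]$ is $\bar\Gamma=\frac5{14}\log6<\frac23$.

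Let $D(M)$ be the mean over $\Omega\in J$ of $\mathrm{Re}\{MP\}/|\mathrm{Re}\,P|$. Clearly $D(1)<0$. Every multiplier is a convex combination of $1$ and the functions $1-z^{-n}$. It therefore suffices to show $D(1-z^{-n})<0$ for all $n\ne0$.

Suppose this fails for some $n=n(s)$ along a subsequence. By Cauchy–Schwarz, the mean of $1-\cos n\Omega$ is $O(s^{-2})$. Since $n\Omega$ is affine, it stays within $O(1/s)$ of a single multiple of $2\pi$ on $J$. At the endpoints it differs from that multiple by $2\pi a/q_1$ and $2\pi b/q_2$, where $a,b$ are bounded integers, not both zero. Along a further subsequence they are constant, and
$$\frac{s^2}{2\pi^2}D(1-z^{-n})\to\bar\Gamma\,\frac{a+b}2-\frac{(a+b)^2}4-\frac{(a-b)^2}{12}.$$
This is negative if $a+b\ne1$. If $a+b=1$, it is at most $\bar\Gamma/2-1/3<0$. This is a contradiction.

The inequality $\bar\Gamma<2/3$ survives a small fixed relative decrease of $k$, which proves the proposition. ∎

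### J. Proof of Corollary III.4

Fix $\omega$ of Roth type in (7). If the stability set were semialgebraic, $1/k_S$ would be a semialgebraic function of $r$. It would then be analytic on some interval $(r_1,1)$, on which we may also assume $k_S=k_F$.

The plant (7) is real on the unit circle only at $z=\pm1$, where it stays bounded as $r\to1$. For $r$ near $1$, the terms of (3) close to the supremum therefore have $|\mathrm{Im}\,G|$ bounded away from zero. They have bounded $q$, so the supremum is attained.

Each term of (3) is a rational function of $r\in(0,1)$, because $\mathrm{Im}\,G(\zeta)$ has constant sign. Each is bounded as $r\to1$, because $\zeta\ne e^{\pm j\omega}$. One of these countably many functions agrees with $1/k_S$ on an uncountable subset of $(r_1,1)$, and hence on the whole interval. This contradicts $k_S\to0$.

The statement about matrix inequalities follows from the Tarski–Seidenberg theorem. ∎
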